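# SHARP THRESHOLD CONDITIONS FOR THE COMPRESSIVE SPECTRAL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The compressive spectral method soft thresholds the Fourier coefficients of a numerical solution by an amount $\mu$ at every time step. For $N$ Fourier series coefficients, the convergence proof of Mackey, Schaeffer, and Osher [10] bounds the resulting $L^2$ error by a multiple of $N^{1/2}\mu/dt$. We show that $\mu=o(dt)$ suffices for convergence, with no condition linking $\mu$ to $N$. This holds for consistent explicit, backward Euler, and leap frog schemes under stated $L^2$ stability hypotheses, for linear equations whose generator has the trigonometric polynomials as a core. Under a mild bound on the rows of the scheme, the condition is also necessary for every nonzero solution. We then consider Fourier–Galerkin discretizations of uniformly parabolic diffusion, with backward Euler or CFL-limited Taylor steps and $\mu\le dt$. For every medium and grid, we determine up to constants the worst mean-square thresholding error over a bounded class of data. Its supremum over media of given contrast has order $\min(1,\omega\mu/dt)$, where $\omega=1$, $(\log N)^{1/2}$, and $N^{1/2-1/d}$ in dimensions $1$, $2$, and $d\ge3$. We also find the sharp rate for Hölder media. For smooth periodic multiscale media with $d\le3$, the error has exact order $\mu/dt$, uniformly in the small scales.

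**Key words.** Spectral method, Soft thresholding, Sharp error estimates, Rough coefficients, Multiscale methods.

**AMS subject classifications.** 65M70, 65M12, 65M15, 35B27

## 1 Introduction

A medium with fine structure forces a standard spectral method to carry many Fourier modes, even when few of them contribute to the solution. Sparse spectral methods discard the small coefficients as the computation proceeds. Their accuracy depends on how much is discarded, and in a multiscale problem this dependence is delicate: small coefficients at high frequencies determine the effective behavior of the medium on the coarse scale.

Several methods of this kind have been studied. In [6], a sparse Fourier transform is applied to parabolic homogenization problems, and in [9] related ideas give convergent solvers for multiscale and high dimensional elliptic equations. Soft thresholding after each time step was proposed in [15], and equations with the corresponding $L^1$ term in physical space are analyzed in [5]. There is a parallel theory for low-rank time integration. In [1, 2], soft thresholding inside fixed point iterations gives error and rank bounds for Schrödinger type equations. In [7], such bounds are obtained for modified step-truncation methods. Those works use different algorithms, with tolerances adapted during the computation.

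The closest earlier results are Theorems 4.3 and 4.4 of [10]. They state that a stable, consistent scheme still converges after thresholding if the threshold is $O(dt^{1+\eta})$ for some $\eta>0$, and keeps its order if the threshold is as small as the local truncation error. The proofs count the change in every coefficient as truncation error. For Fourier series coefficients, this costs a factor $N^{1/2}$ in $L^2$ (see Section 2). We know of no later improvement of these theorems, and of no matching lower bounds.

In this work, we find how large $\mu$ can be. Put $\delta=\mu/dt$. Under the stability, consistency, core, and row hypotheses of Sections 2 and 3, convergence to a nonzero solution holds if and only if $\delta\to0$. For the diffusion schemes of Section 4 with $\delta\le1$, our main result, Theorem 4.1, shows that the worst mean-square thresholding error over a bounded class of data is comparable to one stationary quantity. Evaluating this quantity gives the following orders, each with matching upper and lower bounds. All media are uniformly elliptic.

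| Class of media | Worst thresholding error |
|---|---|
| measurable, $d=1$ | $\delta$ |
| measurable, $d=2$ | $\min(1,\delta\sqrt{\log N})$ |
| measurable, $d\ge3$ | $\min(1,\delta N^{1/2-1/d})$ |
| $C^s$ with $0<s<1$, worst grid | $\delta$, $\ \delta\log(2/\delta)$, or $\delta^{4s/(d-2+2s)}$, for $s$ above, at, or below $d/2-1$ |
| smooth periodic $a(x,x/\epsilon)$, $d\le3$, any $1/\epsilon\in\mathbb N$ | $\delta$ |

The proofs draw on several known ideas. Splitting the $\ell^1$ norm over a set and its complement is standard in $\ell^1$ regularization [4], and rates for stationary $\ell^1$ penalized problems are characterized by approximation spaces in [12]. We also use the energy estimate for gradient flows [3], Aubin–Nitsche duality [16], and a reduction to elliptic problems in the spirit of [11]. The extremal media are built from Rudin–Shapiro polynomials [14].

Section 2 describes the schemes, and Section 3 gives the convergence criterion. The two-sided estimates are in Section 4, and multiscale media are treated in Section 5. Section 6 concludes. The longer proofs are collected in the Appendix.

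### 1.1 Notation

- $\mathbb T^d$ – the periodic cube $[0,2\pi)^d$ with measure normalized to one. The $L^2$ norm is $\|\cdot\|$.
- $\hat u(k)$ – the Fourier series coefficients, so that $\|u\|^2=\sum_k|\hat u(k)|^2$. We write $\|\hat u\|_1=\sum_k|\hat u(k)|$ and $\|u\|_{-\beta}^2=\sum_{k\ne0}|k|^{-2\beta}|\hat u(k)|^2$.
- $V_K$ – the trigonometric polynomials with frequencies $|k|_\infty\le K$, where $K\ge1$. Its dimension is $N=(2K+1)^d$, and $V_K^0$ is its mean zero subspace.
- $t_n=n\,dt$ – the time levels. The final time $T=M\,dt$ is fixed, and $M\ge2$.
- $\mu$ – the threshold, and $\delta=\mu/dt$.
- $X\asymp Y$ – the two-sided bound $cY\le X\le CY$ with positive constants.

## 2 Preliminary

We consider $u_t+Lu=f$ on $\mathbb T^d$. The map $\operatorname{shrink}(\cdot,\mu)$ replaces each Fourier coefficient $z$ by $\max(|z|-\mu,0)z/|z|$. Thus $u=\operatorname{shrink}(y,\mu)$ means that $u+\mu p=y$ for a subgradient $p$ of the $\ell^1$ norm at $u$:
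$$|\hat p(k)|\le1,\qquad \hat p(k)=\hat u(k)/|\hat u(k)|\ \text{ if }\hat u(k)\ne0.$$
In particular, $\langle p,u\rangle=\|\hat u\|_1$ and $|\langle p,w\rangle|\le\|\hat w\|_1$ for all $w$. Throughout, $p^n$ is a subgradient at $u^n$.

We study three schemes in $V_K$. The constants $q$, $C_0$, and $\nu$ below do not depend on the discretization. The *explicit scheme* is
$$u^{n+1}=\operatorname{shrink}\big(Q(u^n,\dots,u^{n-q})+dt\,f^n,\mu\big),\tag{2.1}$$
where $Q$ is linear and $\|Q(w_0,\dots,w_q)\|\le(1+C_0dt)\max_j\|w_j\|$. This relaxes the $\ell^2$ stability assumption used in [10]. The *implicit scheme* is
$$(I+dt\,L_h)u^{n+1}+\mu p^{n+1}=u^n+dt\,f^n,\tag{2.2}$$
where $\operatorname{Re}\langle L_hw,w\rangle\ge0$ for all $w$. It is uniquely solvable by monotonicity [3]. For Hermitian $L_h$, it is the optimality condition of the variational scheme (3.2) of [10]. The *leap frog scheme*, for which $q=1$, is
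$$u^{n+1}=\operatorname{shrink}\big(u^{n-1}-2dt\,L_hu^n+dt\,f^n,\mu\big).\tag{2.3}$$
Here we assume that $L_h=J+J'$ with $J$ skew-Hermitian, $dt\|J\|\le\nu<1$, and $\|J'\|\le C_0$, and that $dt$ is small in terms of $C_0$ and $\nu$. This covers the Galerkin discretization of $a(x)\partial_x$ for real Lipschitz $a$ under a CFL condition. Leap frog is used in the experiments of [10], but does not satisfy the stability assumption in the proof given there.

We write $v^n$ for the iterates with $\mu=0$ and the same starting values and forcing, and call $u^n-v^n$ the *thresholding error*. The argument of [10] uses $\|\mu p^n\|\le\mu N^{1/2}$ at each step, and gives
$$\max_n\|u^n-v^n\|\le C\delta N^{1/2}.\tag{2.4}$$
The factor $N^{1/2}$ is not visible if one thresholds the unitary discrete Fourier transform, as in the proof of [10, Theorem 4.4], because the threshold is then $N^{1/2}\mu$. In our normalization, the hypotheses of [10] for $L^2$ convergence and for order $r$ are therefore
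$$\mu=O(N^{-1/2}dt^{1+\eta})\qquad\text{and}\qquad\mu=O(N^{-1/2}dt^{r+1}).$$

## 3 Linear Convergence

Thresholding cannot increase the error at a frequency where the target vanishes. Comparing the iterates with a target that has few modes therefore removes the dependence on $N$.

### 3.1 The Convergence Criterion

Each of the three schemes can be written as
$$\mathcal R^n(u)+\delta p^{n+1}=f^n,\qquad q\le n<M,$$
with $\mathcal R^n$ linear, and $q=0$ for (2.2). For example, (2.1) has $\mathcal R^n(u)=(u^{n+1}-Q(u^n,\dots,u^{n-q}))/dt$.

Take a sequence of discretizations with $dt\to0$ and $K\to\infty$. We call it *consistent* if the starting values $u^0,\dots,u^q$ tend to $u(0)$ in $L^2$ and, for some $\gamma>0$,
$$\max_n\|f^n-\gamma f(t_n)\|\to0,\qquad \max_n\|\mathcal R^n(w)-\gamma(w_t+Lw)(t_n)\|\to0.$$
The second limit is required for each $w$ that is a polynomial in $t$ and a trigonometric polynomial in $x$, with $w^n=w(t_n)$. The Euler schemes have $\gamma=1$ and leap frog has $\gamma=2$.

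We say that the scheme has *bounded rows* if there are numbers $\lambda_0,\dots,\lambda_q$ with sum one and constants $C_k$, all independent of the discretization, such that the $k$th Fourier coefficient of
$$\mathcal R^n(w)-\frac1{dt}\Big(w^{n+1}-\sum_j\lambda_jw^{n-j}\Big)$$
has modulus at most $C_k\max_j\|w^j\|$ for every sequence $(w^j)$. For the Euler and leap frog schemes, it is enough that $\|L_h^*e^{ik\cdot x}\|$ stay bounded for each fixed $k$. Galerkin discretizations of differential operators with smooth coefficients have this property.

**THEOREM 3.1 (Convergence Criterion).** *Suppose that $-L$ generates a strongly continuous semigroup on $L^2$ and has the trigonometric polynomials as a core. Let $u$ be the mild solution with $u(0)\in L^2$ and $f\in C([0,T];L^2)$. Consider a consistent sequence of schemes (2.1), (2.2), or (2.3) satisfying the hypotheses of Section 2.*

*(i) If $\mu=o(dt)$, then $\max_n\|u^n-u(t_n)\|\to0$.*

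*(ii) If the rows are bounded and $u\not\equiv0$, then there is $c>0$ such that $\max_n\|u^n-v^n\|\ge c\min(1,\delta)$ for all sufficiently fine discretizations. In this case, the convergence in (i) holds if and only if $\mu=o(dt)$.*

### 3.2 Order of Accuracy

The next estimate contains (2.4) as the case where $S$ is the whole grid.

**THEOREM 3.2.** *For each scheme of Section 2 and every finite set $S$ of frequencies,*
$$\max_n\|u^n-v^n\|\le C\big(\delta|S|^{1/2}+(\delta\sigma_S)^{1/2}\big),\qquad\sigma_S=\max_n\sum_{k\notin S}|\hat v^n(k)|,$$
*where $C$ depends only on $T$, $C_0$, and $\nu$.*

Suppose, for instance, that $|\hat v^n(k)|\le C(1+|k|)^{-\alpha}$ with $\alpha>d$, and that $0<\delta\le1$. Taking $S=\{|k|\le\delta^{-1/\alpha}\}$ gives an error $O(\delta^{1-d/(2\alpha)})$. This exponent is attained for $L=0$, $f=0$, $\hat u^0(k)=(1+|k|)^{-\alpha}$, and $K\ge\delta^{-1/\alpha}$, since the Euler schemes then give $u^M=\operatorname{shrink}(u^0,\delta T)$. If the $v^n$ are uniformly bounded in every Sobolev norm, order $r$ is kept whenever $\mu=O(dt^{r+1+\eta})$ for some $\eta>0$, however large $N$ is.

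Both theorems are proved in the Appendix.

## 4 Sharp Error Estimates for Diffusion

In this section and the next,
$$L=-\operatorname{div}(a\nabla),\qquad\Lambda^{-1}\le a\le\Lambda,$$
where $a$ is measurable and $\Lambda>1$ is fixed. The Galerkin operator $L_K$ on $V_K$ is defined by $\langle L_Kv,w\rangle=\int a\nabla v\cdot\nabla\bar w$. We write $\Pi$ for the orthogonal projection of vector fields onto $\nabla V_K$; it is a Fourier multiplier. We allow two time discretizations:

- the implicit scheme with $L_h=L_K$ and any $dt$;
- the explicit one-step scheme with $Q=\sum_{j=0}^r(-dt\,L_K)^j/j!$ for some $r\ge1$, under the CFL condition $dt\le(2d\Lambda K^2)^{-1}$. The case $r=1$ is forward Euler.

With $Du^n=(u^n-u^{n-1})/dt$, both take the form
$$BDu^n+Au^n+\delta p^n=f^{n-1}.\tag{4.1}$$
In the implicit case $A=L_K$ and $B=I$. In the explicit case $A=(I-Q)/dt$ and $B=Q$, and $dt\|L_K\|\le1/2$. In both cases $A$ and $B$ are Hermitian functions of $L_K$, with
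$$\tfrac12L_K\le A\le L_K,\qquad\tfrac12I\le B\le I.$$

We assume $0<\delta\le1$ from now on. For larger $\delta$, the data $u^0=1$, $f^n=0$ already give an error of order one. The worst thresholding errors are
$$\mathcal E_2=\sup\Big(dt\sum_{n=1}^M\|u^n-v^n\|^2\Big)^{1/2},\qquad\mathcal E_\infty=\sup\max_n\|u^n-v^n\|,$$
where the suprema are over data in $V_K$ with
$$\|\nabla u^0\|\le1,\qquad\|\hat u^0\|_1\le1,\qquad\max_n\|f^n\|\le1.\tag{4.2}$$
Note that $\mathcal E_2\le T^{1/2}\mathcal E_\infty$. Constants may depend on $d$, $\Lambda$, and $T$, but never on $K$, $dt$, or $\mu$.

### 4.1 A Two-Sided Estimate

For $v\in V_K^0$, define
$$\mathcal K(v)=\sum_{k\ne0}\min\big(\delta|\hat v(k)|,\ |k|^2|\hat v(k)|^2\big),\qquad\Phi=\max\{\mathcal K(v):v\in V_K^0,\ \|L_Kv\|\le1\}.$$
At each frequency, $\mathcal K$ takes the smaller of the $\ell^1$ penalty for keeping the mode and the energy lost by discarding it. The number $\Phi$ depends only on $a$, $K$, and $\delta$.

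**THEOREM 4.1 (Exact Order of the Thresholding Error).** *For the schemes (4.1), every medium with $\Lambda^{-1}\le a\le\Lambda$, every $K$, and $0<\delta\le1$,*
$$c\,\Phi\le\mathcal E_2\le C\,\Phi,\qquad c\,\Phi\le\mathcal E_\infty\le C\,\Phi^{1/2},\qquad c\,\delta\le\Phi\le\Lambda^2.$$
*The constants depend only on $\Lambda$ and $T$.*

The proof is in the Appendix. The next lemma supplies linear bounds at every time level, without the restriction (4.2).

**LEMMA 4.2.** *Let $0<\beta\le1$, and suppose that $\|\hat v\|_1\le W\|L_Kv\|_{-\beta}$ for all $v\in V_K^0$. Then, for arbitrary data in (4.1),*
$$\max_n\|u^n-v^n\|\le C(1+W/\beta)\,\delta.$$

*Proof.* The error is $-\mu\sum_{j=0}^{n-1}R_jp^{n-j}$, where $R_j=(I-dt\,A)^j$ in the explicit case and $R_j=(I+dt\,A)^{-j-1}$ in the implicit case. Its mean has modulus at most $\delta T$. By the spectral theorem, $\|R_j\|\le1$ and $\|AR_j\|\le1/t_{j+1}$.

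Let $h\in V_K^0$ have norm one, and put $z=R_jh$. Then
$$\|L_Kz\|\le2/t_{j+1},\qquad\|L_Kz\|_{-1}^2\le\Lambda\langle L_Kz,z\rangle\le2\Lambda/t_{j+1}.$$
Interpolating between these bounds gives
$$|\langle R_jp^{n-j},h\rangle|\le\|\hat z\|_1\le CW\,t_{j+1}^{-1+\beta/2}.$$
Finally, $dt\sum_{j<M}t_{j+1}^{-1+\beta/2}\le2T^{\beta/2}/\beta$. ∎

### 4.2 Rough Media

Define
$$\omega_K=\begin{cases}1,&d=1,\\ \sqrt{\log(2K)},&d=2,\\ K^{d/2-1},&d\ge3,\end{cases}\qquad\text{so that}\qquad\omega_K^2\asymp\sum_{0<|k|_\infty\le K}|k|^{-2}.$$

**THEOREM 4.3 (Bounded Measurable Media).** *For the schemes (4.1) and $0<\delta\le1$,*
$$\sup_a\mathcal E_2\asymp\sup_a\mathcal E_\infty\asymp\min(1,\delta\omega_K),$$
*where the suprema are over all measurable $a$ with $\Lambda^{-1}\le a\le\Lambda$. The bound $\max_n\|u^n-v^n\|\le C\delta\omega_K$ holds for arbitrary data.*

Thus the thresholding error tends to zero uniformly in the medium exactly when $\mu=o(dt/\omega_K)$. It is uniformly $O(dt^r)$ exactly when $\mu=O(dt^{r+1}/\omega_K)$. For example, with $d=3$ and $dt\asymp K^{-2}$, the choice $\mu=dt^{5/4}$ leaves an error of order one on every grid, for a suitable medium depending on the grid.

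### 4.3 Hölder Media

For $0<s<1$, put
$$\Psi_s=\sum_{m\le K}\min\big(\delta m^{d/2-1-s},\ m^{-2s}\big),$$
where $m$ runs over $1,2,4,\dots$.

**THEOREM 4.4 (Hölder Media).** *Consider the schemes (4.1) with $0<\delta\le1$, and let $0<s<1$. If $a\in C^s$, then $\mathcal E_2\le C\Psi_s$. If also $s>d/2-1$, then $\max_n\|u^n-v^n\|\le C\delta$ for arbitrary data. Here $C$ may depend on $s$ and $\|a\|_{C^s}$.*

*Conversely, there is a single $a\in C^s$ with $\Lambda^{-1}\le a\le\Lambda$ for which $\mathcal E_2\ge c\Psi_s$ for all admissible $K$, $dt$, and $\delta$.*

Splitting the sum at $m=\delta^{-2/(d-2+2s)}$ gives the sharp rate over all grids:
$$\sup_K\Psi_s\asymp\begin{cases}\delta,&s>d/2-1,\\ \delta\log(2/\delta),&s=d/2-1,\\ \delta^{4s/(d-2+2s)},&s<d/2-1.\end{cases}$$
In three dimensions, therefore, $\mu\asymp dt^{r+1}$ guarantees $\mathcal E_2=O(dt^r)$ for the implicit scheme, on all grids and for every $C^s$ medium, if and only if $s>1/2$. Theorems 4.3 and 4.4 are proved in the Appendix.

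## 5 The Homogenization Limit

The media behind the lower bounds of Section 4 spread their energy over many frequencies. Media with a few periodic scales behave much better.

Call a family of functions or vector fields *compressible* if it is bounded in $L^2$ and, for each $\eta>0$, there is an $m$ such that every member lies within $\eta$ in $L^2$ of a trigonometric polynomial with at most $m$ terms. The frequencies may depend on the member. Any single medium is an example. So is the family $\{a(x/\epsilon):1/\epsilon\in\mathbb N\}$ for any bounded measurable periodic $a$.

**THEOREM 5.1 (Compressible Media).** *Let $\mathcal A$ be a compressible family of media with $\Lambda^{-1}\le a\le\Lambda$, in any dimension. For the schemes (4.1), $\mathcal E_\infty\to0$ as $\delta\to0$, uniformly in $a\in\mathcal A$, $K$, and admissible $dt$.*

The proof follows the spread of frequencies through a Neumann series, an idea related to the stamping sets of [9].

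*Proof.* Let $b=1-a/\Lambda$, so that $0\le b\le1-\Lambda^{-2}$. Suppose that $v\in V_K^0$ and $g=L_Kv$ has norm at most one. Then $\nabla v-\Pi(b\nabla v)=F_0$, where $F_0=\Lambda^{-1}\nabla(-\Delta)^{-1}g$. Hence
$$\nabla v=\sum_{j\ge0}(\Pi b)^jF_0,$$
and the series converges in $L^2$ uniformly in $a$, $K$, and $g$. The fields $F_0$ are bounded in $H^1$, so they form a compressible family.

The operation $F\mapsto\Pi(bF)$ preserves compressibility. Indeed, choose $F'$ with $m$ terms and $\|F-F'\|\le\eta$. Then choose $b'$ with a bounded number of terms and $\|b-b'\|\le\eta m^{-1/2}$. Since $\|F'\|_{L^\infty}\le m^{1/2}\|F'\|$, we have $\|bF-b'F'\|\le\eta(1+\|F'\|)$. The product $b'F'$ has a bounded number of terms, and $\Pi$ creates no new frequencies.

It follows that the fields $\nabla v$ form a compressible family. Given $\eta$, each $v$ thus has a set $S$ of at most $m(\eta)$ frequencies with $\sum_{k\notin S}|k|^2|\hat v(k)|^2\le\eta^2$. Since $\|v\|\le\|\nabla v\|\le\Lambda$, we obtain $\Phi\le\delta\Lambda\,m(\eta)^{1/2}+\eta^2$. Now apply Theorem 4.1. ∎

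For smooth profiles we can find the exact rate. Consider
$$a(x)=\mathbf a(\Gamma x),\tag{5.1}$$
where $\mathbf a$ is a function on $\mathbb T^{d'}$ and $\Gamma$ is an integer $d'\times d$ matrix. This includes $\mathbf a(x,x/\epsilon_1,\dots,x/\epsilon_j)$ for arbitrary integers $1/\epsilon_i$. The scales need not be separated.

**THEOREM 5.2 (Smooth Multiscale Media).** *Let $d\le3$. Let $\mathbf a\in C^\ell(\mathbb T^{d'})$ for an integer $\ell>d'/2$, with $\Lambda^{-1}\le\mathbf a\le\Lambda$. For the medium (5.1), the schemes (4.1), $0<\delta\le1$, and arbitrary data,*
$$\max_n\|u^n-v^n\|\le C\,\mu/dt,$$
*where $C$ depends on $\mathbf a$ but not on $\Gamma$, $K$, or $dt$. Consequently $\mathcal E_2\asymp\mathcal E_\infty\asymp\mu/dt$, and these errors are $O(dt^r)$ if and only if $\mu=O(dt^{r+1})$.*

We deduce summability of an inverse matrix from smoothness under a group action, a technique developed for matrix algebras in [8].

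*Proof.* For $\theta\in\mathbb T^{d'}$, let $L_{K,\theta}$ be the Galerkin operator of the medium $\mathbf a(\theta+\Gamma x)$. On $V_K^0$, put
$$H(\theta)=|\nabla|^{-1}L_{K,\theta}|\nabla|^{-1},\qquad G(\theta)=H(\theta)^{-1}.$$
Then $\|G\|\le\Lambda$ and $\|\partial_\theta^\alpha H\|\le\|\partial^\alpha\mathbf a\|_{L^\infty}$. Differentiating $GH=I$ bounds the derivatives of $G$ up to order $\ell$, independently of $\Gamma$ and $K$.

Fix a nonzero grid frequency $k$ and expand
$$g(\theta):=G(\theta)e^{ik\cdot x}=\sum_{j\in\mathbb Z^{d'}}g_je^{ij\cdot\theta},\qquad g_j\in V_K^0.$$
Since $2\ell>d'$, the Cauchy–Schwarz inequality and Parseval's identity in $\theta$ give $\sum_j\|g_j\|\le C$.

Let $T_yw=w(\cdot+y)$. Then $T_yG(\theta)=G(\theta+\Gamma y)T_y$, and comparing coefficients gives
$$T_yg_j=e^{i(k+\Gamma^Tj)\cdot y}g_j\quad\text{for all }y.$$
Each $g_j$ is therefore a multiple of a single Fourier mode, so the coefficients of $g(0)$ have $\ell^1$ norm at most $C$. This holds for every $k$, which means that the Fourier matrix of $G(0)$ is uniformly bounded on $\ell^1$. It is also bounded on $\ell^2$, and hence on $\ell^{4/3}$ by the Riesz–Thorin theorem.

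For $v\in V_K^0$ and $h=L_Kv$, we have $|\nabla|v=G(0)|\nabla|^{-1}h$. Hölder's inequality over $k\ne0$ gives
$$\|\hat v\|_1\le\big\||k|^{-1}\big\|_{\ell^4}\big\||k|\hat v\big\|_{\ell^{4/3}}\le C\big\||k|^{-1}\hat h\big\|_{\ell^{4/3}}\le C\big\||k|^{-4/5}\big\|_{\ell^4}\|h\|_{-1/5}.$$
Both $\ell^4$ norms are finite because $d<16/5$. Lemma 4.2 with $\beta=1/5$ gives the upper bound, and Theorem 4.1 gives the lower bound. ∎

The restriction $d\le3$ is needed even for $a=1$. Let $Z^2=\sum_{0<|k|_\infty\le K}|k|^{-4}$ and $\hat v(k)=|k|^{-4}/Z$. Then $\|L_Kv\|=1$ and $\mathcal K(v)=\delta Z$ for small $\delta$, while $Z\to\infty$ with $K$ when $d\ge4$.

## 6 Conclusion

For the schemes and hypotheses of Theorem 3.1, the condition $\mu=O(N^{-1/2}dt^{1+\eta})$ can be replaced by $\mu=o(dt)$, and for schemes with bounded rows it cannot be weakened further. For the diffusion schemes of Section 4, the worst mean-square thresholding error is known up to constants for each medium. The factor $N^{1/2}$ in (2.4) becomes $\omega_K$ for rough media, and disappears for smooth multiscale media with $d\le3$.

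Sections 4 and 5 compare the compressive and uncompressed schemes on the same grid, so the usual discretization error must be added to obtain the total error. We have not estimated the number of retained modes, and we do not claim uniformity in $\epsilon$ for transport equations.

## Appendix

The results of Section 3 follow from one comparison estimate.

**LEMMA A.1.** *Consider a scheme of Section 2, and let $w^n\in V_K$ satisfy $\mathcal R^n(w)=f^n+\rho^n$. For a finite set $S$, put $\sigma=\max_n\sum_{k\notin S}|\hat w^n(k)|$ and $U_n=\sum_{k\notin S}|\hat u^n(k)|$. Then*
$$\max_n\|u^n-w^n\|\le C\Big(E_0+dt\sum_n\|\rho^n\|+\delta|S|^{1/2}+(\delta\sigma)^{1/2}\Big).$$
*Here $E_0=\max_{j\le q}\|u^j-w^j\|$, with $(\mu U_0+\mu U_1)^{1/2}$ added in the leap frog case.*

*Proof.* Let $e^n=u^n-w^n$ and $E=\max_n\|e^n\|$. We use Cauchy–Schwarz on $S$ and the definition of the subgradient off $S$. This gives
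$$-\operatorname{Re}\langle p^{n+1},e^{n+1}\rangle\le|S|^{1/2}E+\sigma-U_{n+1},\tag{A.1}$$
$$-\operatorname{Re}\langle p^{n+1},e^{n-1}\rangle\le|S|^{1/2}E+\sigma+U_{n-1}.\tag{A.2}$$
Put $\kappa_n=(\mu|S|^{1/2}+dt\|\rho^n\|)E+\mu\sigma$.

For the explicit scheme,
$$e^{n+1}=Q(e^n,\dots,e^{n-q})-\mu p^{n+1}-dt\,\rho^n.$$
Taking the inner product with $e^{n+1}$ and using (A.1) and Young's inequality, we get
$$\|e^{n+1}\|^2\le(1+C_0dt)^2\max_{j\le n}\|e^j\|^2+2\kappa_n.$$
The implicit scheme satisfies the same inequality, since its additional term $dt\operatorname{Re}\langle L_he^{n+1},e^{n+1}\rangle$ on the left is nonnegative.

For leap frog,
$$e^{n+1}-e^{n-1}+2dt\,Je^n=-\mu p^{n+1}-dt\,\rho^n-2dt\,J'e^n.$$
We add an $\ell^1$ term to the usual energy:
$$H_n=\|e^{n+1}\|^2+\|e^n\|^2+2dt\operatorname{Re}\langle Je^n,e^{n+1}\rangle+\mu(U_{n+1}+U_n).$$
Then $H_n\ge(1-\nu)(\|e^{n+1}\|^2+\|e^n\|^2)$ and $H_0\le CE_0^2$. Take the inner product of the error equation with $e^{n+1}+e^{n-1}$. The terms $U_{n\pm1}$ from (A.1) and (A.2) cancel those in $H_n-H_{n-1}$, leaving
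$$H_n-H_{n-1}\le2\kappa_n+C\,dt\,(H_n+H_{n-1}).$$

In all three cases, the discrete Gronwall inequality gives
$$E^2\le C\Big(E_0^2+\Big(\delta|S|^{1/2}+dt\sum_n\|\rho^n\|\Big)E+\delta\sigma\Big),$$
and the lemma follows. ∎

*Proof of Theorem 3.2.* Take $w^n=v^n$ in Lemma A.1. Then $\rho^n=0$ and $E_0^2\le2\mu\sigma_S\le T\delta\sigma_S$. ∎

*Proof of Theorem 3.1.* (i) For each $\eta>0$ there is a function $w$, polynomial in $t$ and trigonometric polynomial in $x$, with
$$\|w(0)-u(0)\|+\max_t\|w_t+Lw-f\|\le\eta.$$
To construct it, first approximate the data by data in $\operatorname{Dom}(L)\times C^1([0,T];L^2)$. The corresponding solution lies in $C^1([0,T];L^2)\cap C([0,T];\operatorname{Dom}(L))$; see [13, Section 4.2]. Its Bernstein polynomials in $t$ converge in both norms. Their finitely many coefficients can then be approximated in the graph norm by trigonometric polynomials, since these form a core. By Duhamel's formula, $\max_t\|w-u\|\le C\eta$.

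Apply Lemma A.1 with $S$ the set of frequencies of $w$. Then $\sigma=0$, and $\delta|S|^{1/2}\to0$ because $S$ is fixed. Consistency gives $\|\rho^n\|\le\gamma\eta+o(1)$, uniformly in $n$. For (2.1) and (2.2) we also have $E_0\le\eta+o(1)$. Hence $\limsup\max_n\|u^n-u(t_n)\|\le C\eta$, and $\eta$ is arbitrary.

For leap frog, we start the lemma from $u^2,u^3$ instead. The operators $dt\,L_h$ are uniformly bounded, and by consistency they tend to zero on each trigonometric polynomial. Therefore $y=u^0-2dt\,L_hu^1+dt\,f^1$ tends to $u(0)$. Since shrink is nonexpansive and $\operatorname{shrink}(u(0),\mu)\to u(0)$, we get $u^2\to u(0)$ and
$$\mu\|\hat u^2\|_1=\langle y-u^2,u^2\rangle\to0.$$
The same argument applies to $u^3$. So again $E_0\le\eta+o(1)$.

(ii) Choose a frequency $k$, a number $z\ne0$, and a closed interval $\mathcal I\subset(0,T)$ of positive length on which $|\hat u(t,k)-z|\le|z|/9$. Part (i) with $\mu=0$ shows that $v^n$ converges to $u$. Thus $|\hat v^n(k)-z|\le2|z|/9$ for $t_n\in\mathcal I$ on fine discretizations.

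Let $e^n=u^n-v^n$ and $E=\max_n\|e^n\|$. If $E\ge|z|/9$, we are done. Otherwise $|\hat u^n(k)-z|\le|z|/3$ for $t_n\in\mathcal I$, which implies $\operatorname{Re}(\bar z\,\hat p^n(k))\ge|z|/2$. Sum the $k$th coefficient of
$$dt\,\mathcal R^n(e)=-\mu p^{n+1}$$
over the $n$ with $t_{n+1}\in\mathcal I$. For small $dt$, the right side has modulus at least $\delta|\mathcal I|/4$. On the left, the terms $e^{n+1}-\sum_j\lambda_je^{n-j}$ telescope because $\sum_j\lambda_j=1$, and the remaining terms total at most $C_kTE$. Hence $\delta\le CE$. ∎

We next record some properties of $\mathcal K$. By keeping the modes at which the first entry of the minimum is the smaller one, we obtain a function $v^\sharp$ with
$$\delta\|\widehat{v^\sharp}\|_1+\|\nabla(v-v^\sharp)\|^2=\mathcal K(v).\tag{A.3}$$
For any $w$ and $k$, one of $|\hat w(k)|$ and $|\hat v(k)-\hat w(k)|$ is at least $|\hat v(k)|/2$. Therefore
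$$\delta\|\hat w\|_1+\|\nabla(v-w)\|^2\ge\tfrac14\mathcal K(v).\tag{A.4}$$
Also, $\mathcal K(\lambda v)\ge\lambda^2\mathcal K(v)$ for $0\le\lambda\le1$, and so
$$\mathcal K(v)\le R^2\Phi\quad\text{whenever}\quad R\ge\max(1,\|L_Kv\|).\tag{A.5}$$
We write $\|w\|_A^2=\langle Aw,w\rangle$, which is comparable to $\|\nabla w\|^2$.

**LEMMA A.2 (Elliptic Estimate).** *Let $Au+\delta p=g$ in $V_K^0$, where $p$ is a subgradient at $u$. Then*
$$\|\delta A^{-1}p\|\le C(1+\|g\|)\,\Phi.$$

*Proof.* Put $v=A^{-1}g$, $\xi=v-u=\delta A^{-1}p$, and $R=1+2\|g\|$. Then $\|L_Kv\|\le R$. Since $\langle p,u\rangle\ge0$,
$$\|\xi\|_A^2=\operatorname{Re}\langle A\xi,v-v^\sharp\rangle+\delta\operatorname{Re}\langle p,v^\sharp-u\rangle\le\|\xi\|_A\|v-v^\sharp\|_A+\delta\|\widehat{v^\sharp}\|_1.$$
By (A.3) and (A.5), $\|\xi\|_A^2\le CR^2\Phi$.

Now let $h\in V_K^0$ have norm one, and put $z=\frac R2A^{-1}h$. Again $\|L_Kz\|\le R$, so
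$$\tfrac R2|\langle\xi,h\rangle|=|\langle A\xi,z\rangle|\le\delta\|\widehat{z^\sharp}\|_1+\|\xi\|_A\|z-z^\sharp\|_A\le CR^2\Phi.$$
Taking the supremum over $h$ gives $\|\xi\|\le CR\Phi$. ∎

*Proof of Theorem 4.1.* We first bound $\Phi$. If $v\in V_K^0$ and $\|L_Kv\|\le1$, coercivity gives $\|v\|\le\|\nabla v\|\le\Lambda$. Hence $\Phi\le\Lambda^2$.

If $L_Kv=g=\cos x_1$, then
$$\tfrac14=\langle L_Kv,g\rangle^2\le\langle L_Kv,v\rangle\langle L_Kg,g\rangle\le\tfrac\Lambda2\langle g,v\rangle.$$
So one of $|\hat v(\pm\mathbf e_1)|$ is at least $1/(2\Lambda)$, where $\mathbf e_1$ is the first unit vector. This gives $\Phi\ge\delta/(4\Lambda^2)$.

*Upper bounds.* The zero mode decouples in (4.1), and its error is at most $\delta T\le C\Phi$. We may therefore work in $V_K^0$. Take the inner product of (4.1) with $u^n-u^{n-1}$. By convexity, the energy $F_n=\frac12\|u^n\|_A^2+\delta\|\hat u^n\|_1$ satisfies
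$$\tfrac12dt\|Du^n\|^2+F_n-F_{n-1}\le dt\|f^{n-1}\|\|Du^n\|.$$
The same holds for $v^n$ with $\delta=0$. Summing and using (4.2) gives
$$dt\sum_n\big(\|Du^n\|^2+\|Dv^n\|^2\big)\le C.\tag{A.6}$$
At each step, Lemma A.2 applies with $g=f^{n-1}-BDu^n$. Hence
$$dt\sum_n\|\delta A^{-1}p^n\|^2\le C\Phi^2.$$

The error $e^n=u^n-v^n$ solves
$$BDe^n+Ae^n+\delta p^n=0,\qquad e^0=0.\tag{A.7}$$
For every positive Hermitian operator $P$,
$$dt\sum_{n=1}^M\operatorname{Re}\langle PDe^n,e^n\rangle\ge\tfrac12\langle Pe^M,e^M\rangle\ge0.\tag{A.8}$$
Test (A.7) with $A^{-1}e^n$, and use (A.8) with $P=A^{-1}B$. We obtain
$$\sum_n\|e^n\|^2\le\sum_n\|\delta A^{-1}p^n\|\|e^n\|,$$
which proves $\mathcal E_2\le C\Phi$. Moreover, $\|e^n\|^2\le2dt\sum_j\|De^j\|\|e^j\|$. With (A.6), this gives $\mathcal E_\infty^2\le C\Phi$.

*Lower bounds.* Let $v$ attain the maximum defining $\Phi$. Set
$$\chi_n=\frac{\min(t_n,T-t_n)}{\Lambda+T},\qquad v^n=\chi_nv,\qquad f^{n-1}=BDv^n+Av^n,\qquad u^0=0.$$
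These data satisfy (4.2), and $v^n$ is the corresponding uncompressed solution. Testing (A.7) with $u^n=e^n+v^n$ gives
$$\|e^n\|_A^2+\delta\|\hat u^n\|_1=-\operatorname{Re}\big(\langle BDe^n,e^n\rangle+\langle BDe^n,v^n\rangle+\langle e^n,Av^n\rangle\big).$$
By (A.4), the left side is at least $c\,\mathcal K(v^n)\ge c\chi_n^2\Phi$.

Now sum over $n$. The first term on the right has a nonpositive sum by (A.8). Since $e^0=v^M=0$,
$$-\sum_{n=1}^M\langle BDe^n,v^n\rangle=\sum_{n=1}^{M-1}\langle Be^n,Dv^{n+1}\rangle.$$
Both $\|Dv^n\|$ and $\|Av^n\|$ are at most one. Therefore
$$c\,\Phi\,dt\sum_n\chi_n^2\le2dt\sum_n\|e^n\|\le2T^{1/2}\mathcal E_2.$$
Since $M\ge2$, we have $dt\sum_n\chi_n^2\ge c$. This gives $\mathcal E_2\ge c\Phi$, and hence $\mathcal E_\infty\ge c\Phi$. ∎

The lower bounds in Theorems 4.3 and 4.4 share a construction, which we give first. Below, $m$ is always a power of two. Let
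$$\Omega_m=\{k:m\le|k|_\infty<2m\},\qquad\|F\|_{\Omega_m}^2=\sum_{k\in\Omega_m}|\hat F(k)|^2.$$

For $0\le\theta\le\delta$ and $x\ge0$, we have $\min(\delta x,|k|^2x^2)\ge\theta x-\theta^2/(4|k|^2)$. Suppose that $\sum_{k\in S}|\hat v(k)|\ge X>0$ and $\sum_{k\in S}|k|^{-2}\le Y^2$. The choice $\theta=\min(\delta,X/Y^2)$ then yields
$$\sum_{k\in S}\min\big(\delta|\hat v(k)|,|k|^2|\hat v(k)|^2\big)\ge\tfrac34\min\big(\delta X,\ X^2/Y^2\big).\tag{A.9}$$

The Rudin–Shapiro polynomials $P_m(y)=\sum_{l=0}^{m-1}\pm e^{ily}$ satisfy $|P_m|\le\sqrt{2m}$; see [14]. Define
$$b_m(x)=m^{-d/2}\operatorname{Re}\Big(e^{4imx_1}\prod_{j=1}^dP_m(4x_j)\Big).$$
Then $|b_m|\le2^{d/2}$, and $|\nabla b_m|\le Cm$ by Bernstein's inequality. The nonzero coefficients of $b_m$ have modulus $m^{-d/2}/2$. They lie at $\pm4(l+m\mathbf e_1)$ for $l\in\{0,\dots,m-1\}^d$, and these frequencies satisfy $4m\le|k_1|<8m$. Put
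$$S_m=\big\{4(l+m\mathbf e_1)+\mathbf e_1:l\in\{0,\dots,m-1\}^d\big\},\qquad\mathcal N_m(F)=\sum_{k\in S_m}\frac{|k\cdot\hat F(k)|}{|k|^2}.$$
Since $S_m\subset\Omega_{4m}$ has $m^d$ elements,
$$\sum_{k\in S_m}|k|^{-2}\le m^{d-2},\qquad\mathcal N_m(F)\le m^{d/2-1}\|F\|_{\Omega_{4m}}.\tag{A.10}$$

Let $g=\cos x_1$, and let $b^*=\sum_mc_mb_m$ with summable $c_m\ge0$. For $k\in S_m$, the coefficient of $b^*\sin x_1$ at $k$ is
$$\big(\widehat{b^*}(k-\mathbf e_1)-\widehat{b^*}(k+\mathbf e_1)\big)/(2i).$$
The second term vanishes because $k_1+1\equiv2\pmod4$, so this coefficient has modulus $c_mm^{-d/2}/4$. Also $k_1=|k|_\infty<8m$, so $k_1/|k|^2\ge1/(8dm)$. Therefore
$$\mathcal N_m(b^*\nabla g)\ge\frac{c_m\,m^{d/2-1}}{32d}.\tag{A.11}$$

Finally, let $b$ be real and bounded, and let $\eta>0$ be so small that $a=1+\eta b$ lies between $\Lambda^{-1}$ and $\Lambda$. Let $v\in V_K^0$ solve $L_Kv=g$; then $\Phi\ge\mathcal K(v)$. Since $-\Delta g=g$, we have $\nabla v=\nabla g-\eta\Pi(b\nabla v)$. Substituting this identity into itself gives
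$$\nabla v=\nabla g-\eta\Pi(b\nabla g)+\eta^2Z,\qquad Z=\Pi\big(b\,\Pi(b\nabla v)\big).$$
For $8m\le K$, the projection $\Pi$ does not change $\mathcal N_m$, and $\mathcal N_m(\nabla g)=0$. Hence
$$\sum_{k\in S_m}|\hat v(k)|=\mathcal N_m(\nabla v)\ge\eta\,\mathcal N_m(b\nabla g)-\eta^2\mathcal N_m(Z).\tag{A.12}$$

*Proof of Theorem 4.3.* For $v\in V_K^0$, Cauchy–Schwarz and coercivity give
$$\|\hat v\|_1\le C\omega_K\|\nabla v\|\le C\omega_K\|L_Kv\|_{-1}.$$
Lemma 4.2 now gives the bound $C\delta\omega_K$, and Theorem 4.1 gives $\mathcal E_\infty\le C$.

For the lower bound, it suffices to find a medium with $\Phi\ge c\min(1,\delta\omega_K)$. If $K<8$, this follows from $\Phi\ge c\delta$. Otherwise, let all sums run over $m\le K/8$, and put
$$Y^2=\sum_m m^{d-2}\asymp\omega_K^2,\qquad c_m=m^{d/2-1}/Y,\qquad b^*=\sum_mc_mb_m,\qquad\mathcal N=\sum_m\mathcal N_m.$$
Then $\sum_mc_m^2=1$. By (A.10) and (A.11),
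$$\mathcal N(F)\le Y\|F\|,\qquad\mathcal N(b^*\nabla g)\ge Y/(32d).$$

The Littlewood–Paley inequality on the circle [17, Chapter XV] bounds the $L^4$ norm of a function by a constant times the $L^4$ norm of the square function of its dyadic frequency blocks. In the variable $x_1$, the blocks of $b^*$ are the functions $c_mb_m$. Consequently
$$\|b^*\|_{L^4}\le C\Big\|\Big(\sum_mc_m^2b_m^2\Big)^{1/2}\Big\|_{L^4}\le C.$$
Let $b$ be the truncation of $b^*$ to an interval $[-R,R]$. Since $|b-b^*|\le|b^*|^2/R$, we have $\|b-b^*\|\le C/R$. Also $\|Z\|\le R^2\Lambda$. Summing (A.12), with $S=\bigcup_mS_m$, gives
$$\sum_{k\in S}|\hat v(k)|\ge\eta Y\Big(\frac1{32d}-\frac CR-\eta R^2\Lambda\Big).$$
Choose $R$ large and then $\eta$ small, depending only on $d$ and $\Lambda$. Then $a=1+\eta b$ is admissible, and the right side is at least $cY$. By (A.9), $\Phi\ge c\min(\delta Y,1)$. ∎

*Proof of Theorem 4.4.* Let $\Delta_yF=F(\cdot+y)-F$, and define
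$$\|F\|_{(s)}=\|F\|+\sup_{y\ne0}|y|^{-s}\|\Delta_yF\|.$$
Then $\|\Pi F\|_{(s)}\le\|F\|_{(s)}$ and $\|bF\|_{(s)}\le C\|b\|_{C^s}\|F\|_{(s)}$. If $m\le|k_j|<2m$ and $y=\pi\mathbf e_j/(2m)$, then $|e^{ik\cdot y}-1|\ge1$. Summing over $j$ shows that
$$\|F\|_{\Omega_m}\le Cm^{-s}\|F\|_{(s)}.\tag{A.13}$$

*Upper bounds.* Let $v\in V_K^0$ and $h=L_Kv$. We use the classical method of translations. Since $V_K$ is translation invariant,
$$\int a(\cdot+y)\nabla\Delta_yv\cdot\nabla\bar w=\langle\Delta_yh,w\rangle-\int(\Delta_ya)\nabla v\cdot\nabla\bar w\qquad(w\in V_K).$$
Take $w=\Delta_yv$. We have $\|\nabla v\|\le\Lambda\|h\|_{-1}$, and the inequality $|e^{ik\cdot y}-1|\le2|k|^s|y|^s$ gives $\|\Delta_yh\|_{-1}\le2|y|^s\|h\|_{-(1-s)}$. It follows that
$$\|\nabla v\|_{(s)}\le C\|h\|_{-(1-s)}.\tag{A.14}$$
By (A.13) and Cauchy–Schwarz,
$$\sum_{k\in\Omega_m}|k|^2|\hat v(k)|^2\le Cm^{-2s}\|h\|_{-(1-s)}^2,\qquad\sum_{k\in\Omega_m}|\hat v(k)|\le Cm^{d/2-1-s}\|h\|_{-(1-s)}.$$
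Using the better of these bounds on each shell gives $\Phi\le C\Psi_s$, and Theorem 4.1 applies. If $s>d/2-1$, the second bound is summable in $m$, and Lemma 4.2 applies with $\beta=1-s$.

*Lower bound.* Take $b=\sum_mm^{-s}b_m$, summed over all powers of two. This function belongs to $C^s$, because
$$|b(x+y)-b(x)|\le C\sum_mm^{-s}\min(1,m|y|)\le C|y|^s.$$
Let $a=1+\eta b$ and $L_Kv=\cos x_1$. By (A.14), $\|Z\|_{(s)}\le C$, uniformly in $K$ and in small $\eta$. Combining (A.10)–(A.13) gives, for $8m\le K$,
$$\sum_{k\in S_m}|\hat v(k)|\ge\eta\,m^{d/2-1-s}\Big(\frac1{32d}-C\eta\Big).$$
Fix $\eta$ so small that the bracket is positive and $a$ is admissible. This choice is independent of $K$, $dt$, and $\delta$. Applying (A.9) to each of the disjoint sets $S_m$, with $Y=m^{d/2-1}$, yields
$$\Phi\ge c\sum_{m\le K/8}\min\big(\delta m^{d/2-1-s},\ m^{-2s}\big).$$
At most three terms of $\Psi_s$ are missing, and each term is at most $2^{d/2}$ times the preceding one. Hence $\Phi\ge c\Psi_s$ for $K\ge8$. For $K<8$, we have $\Psi_s\le C\delta\le C\Phi$. Theorem 4.1 completes the proof. ∎
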